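\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Net}{\mathscr{N}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Optimization of DeepONets for Singularly Perturbed Problems:\\ Sharp Bounds on the Time Needed to Learn a Boundary Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep operator networks (DeepONets) can approximate the solution operator of a singularly perturbed problem uniformly in the perturbation parameter $\eps$. We show that the optimization error behaves differently. Under the usual descent and stability conditions, gradient descent with a constant step needs at least $c\eps^{-2}$ steps to resolve a boundary layer of width $\eps$, even when the loss is sampled on a Shishkin mesh. The exponent is the same for every depth, activation function and step size, and no kernel approximation is made. For stable momentum methods and for Adam the lower bound is $c\eps^{-1}$. We also prove polynomial lower bounds that need no stability condition. Finally, we give one DeepONet on which, with the same loss and the same initial point, gradient descent takes $\Theta(\eps^{-2})$ steps, Nesterov's method takes $\Theta(\eps^{-1})$ steps, and the Gauss--Newton method takes $O(1)$ steps.
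\end{abstract}

\section{Introduction}

In a singularly perturbed problem a small parameter $\eps$ multiplies the highest derivative, and the solution changes by an amount of order one across a thin layer. A numerical method is called robust, or $\eps$-uniform, when the work needed for a given accuracy stays bounded as $\eps\to0$. Layer-adapted meshes, of which Shishkin's is the simplest, give classical discretizations this property \cite{miller,roos}.

The same question has been asked of neural networks. Du, Huang and Li \cite{du} applied DeepONets \cite{lu} to a convection-diffusion equation. Of the three sources of error (approximation, generalization and optimization), they gave $\eps$-uniform estimates for the first two. For the third, they proposed a loss with equal weights at the Shishkin mesh points and conjectured that it mitigates spectral bias. Robust approximation rates have since been obtained in \cite{osx,rsx,lrx}. These results show that a small accurate network exists. They do not bound the work needed to find it.

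Spectral bias, the slowness of networks in learning sharp features \cite{rahaman}, is understood mainly for models that are linear in their parameters or close to their linearization \cite{basri,cao,deryck,macia,dolean}; see also \cite{ainslie} for operator learning. Outside this regime, \cite{zhang} treats two-layer ReLU networks, and \cite{luo} treats deep networks along bounded training trajectories. A network of fixed size can form a layer of width $\eps$ only if its parameters become unbounded as $\eps\to0$, so a different argument is needed for deep networks.

Our argument starts from two known ideas. Ma and Ying \cite{maying} observed that the first layer ties derivatives in the input to derivatives in the parameters. Stability of training therefore bounds a Sobolev seminorm of the network in terms of the step size and the first-layer weights. Related results appear in \cite{mulayoff,loukas}. The second idea is that the decrease of the loss limits how far the parameters can travel; it was used to bound training times in \cite{seroussi}. Neither idea alone excludes fast training, since a small step defeats the first and great depth defeats the second. When they are combined, both the step size and the depth drop out.

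We consider the problem of \cite{du},
\begin{equation}\label{equ}
-\eps u''+pu'+qu=f\quad\text{in }(0,1),\qquad u(0)=u(1)=0,
\end{equation}
with $p,q\in C^1[0,1]$, $p\ge\alpha>0$ and $q\ge0$, and write $\G:f\mapsto u$. Our main result is a limit on how fast training can make a network steep. After $k$ stable steps of gradient descent, the root mean square slope at the sampled locations is $O(\sqrt k)$. For momentum methods and Adam it is $O(k)$. This gives the following step counts for resolving the layer of \eqref{equ}.
\begin{center}
\begin{tabular}{lcc}
\hline
Method & Lower bound for stable runs & Upper bound for network \eqref{example}\\
\hline
Gradient descent & $\eps^{-2}$ & $\eps^{-2}$\\
Nesterov's method & $\eps^{-1}$ & $\eps^{-1}$\\
Adam & $\eps^{-1}$ & not proved\\
Gauss--Newton & -- & $1$\\
\hline
\end{tabular}
\end{center}
In particular, the Shishkin loss does not make first-order training $\eps$-uniform. To our knowledge, these are the first sharp bounds on the time needed to learn a boundary layer that apply to deep networks outside the kernel regime.

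Section \ref{sec_pre} describes the networks, the loss and the layer. Section \ref{sec_lower} proves the lower bounds, including one that is almost independent of the width and two that need no stability condition. Section \ref{sec_upper} proves the upper bounds. Section \ref{sec_con} discusses what remains open, and the Appendix contains the proofs of two auxiliary lemmas.

\section{Preliminaries}\label{sec_pre}

\subsection{DeepONets}

A DeepONet has the form $\tau_0(x)+\sum_{i=1}^PB_i(f)\tau_i(x)$. The branch net $B$ acts on point values of $f$, and the trunk net $\tau$ acts on the location $x$. Most of our results use only that $x$ enters through an affine first layer whose weights and biases are trained. We therefore consider
\begin{equation}\label{net}
\Net_\theta=\Net^\flat+\Phi_\theta,\qquad
\Phi_\theta(f)(x)=\Phi\big(f,\,w(x-x_*)+\beta;\,\theta'\big),\qquad \theta=(w,\beta,\theta').
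\end{equation}
Here $w,\beta\in\mathbb R^M$, the origin $x_*\in[0,1]$ is fixed, and $\theta'$ contains all other trained parameters. The operator $\Net^\flat$ is a frozen pre-trained part, independent of $\eps$. It is zero for an ordinary DeepONet.

Inputs are drawn from a probability measure $\mu$ on $C^1[0,1]$ with $\mathbb E\|f\|_{C^1}^2<\infty$. This may be the Gaussian measure of \cite{du} or the empirical measure of $N$ training functions. We write $|h|_\mu=(\mathbb E_{f\sim\mu}|h(f)|^2)^{1/2}$, and $\|\cdot\|$ for the Euclidean norm.

We assume that $\Net^\flat(f)$ is Lipschitz in $x$, and that $\Phi$ is Lipschitz on bounded sets in its last two arguments. In both cases the values and Lipschitz constants are to be at most $C(1+\|f\|_{C^1})$. Every DeepONet with Lipschitz activation functions qualifies. For ReLU we assume, as usual, that at the iterates considered the pre-activations are nonzero at almost every sampled point.

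Given a probability measure $\rho$ of locations in $[0,1]$, the loss is
\[
\Loss(\theta)=\tfrac12\|\Net_\theta-\G\|_\rho^2,\qquad \|h\|_\rho^2=\int|h(\cdot)(x)|_\mu^2\,d\rho(x).
\]
The \emph{Shishkin loss} of \cite{du} corresponds to equal weights $1/(J+1)$ at the nodes $y_0<\dots<y_J$ that divide each of $[0,1-\sigma]$ and $[1-\sigma,1]$ into $J/2$ equal parts. Here $J$ is even and fixed, $\sigma=2\eps\ln J/\alpha$, and $\eps$ is so small that $\sigma\le1/2$.

Let $\Jac(\theta)$ be the derivative of $\theta\mapsto\Net_\theta$, as a map into $L^2(\mu\otimes\rho)$, and let $\lambda(\theta)$ be the square of its operator norm. Thus $\lambda$ is the largest eigenvalue of the Gauss--Newton matrix $\Jac^*\Jac$, and $\nabla\Loss=\Jac^*(\Net_\theta-\G)$. Define the \emph{steepness}
\[
S(\theta)=\max\big\{\|\Jac(\theta)(0,\xi,0)\|_\rho:\ |\xi_i|\le|w_i|,\ i=1,\dots,M\big\}.
\]
Moving $\beta$ in the direction $w$ translates $\Phi_\theta$ in $x$. Taking $\xi=w$ therefore gives the following form of the observation in \cite{maying}:
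\begin{equation}\label{translation}
\|\partial_x\Phi_\theta\|_\rho\le S(\theta)\le\|w\|\sqrt{\lambda(\theta)}.
\end{equation}

The $L^2(0,1)$ norm of a layer tends to zero with $\eps$. We measure errors instead in the maximum norm and the $\eps$-weighted $C^1$ norm:
\[
\err_0(\theta)=\sup_x|(\Net_\theta-\G)(\cdot)(x)|_\mu,\qquad
\err_1(\theta)=\err_0(\theta)+\eps\sup_x|\partial_x(\Net_\theta-\G)(\cdot)(x)|_\mu .
\]
Derivatives at kinks are one-sided. Constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, never depend on $\eps$.

\subsection{Prior Estimate}

Let $u^0=\G_0(f)$ solve the reduced problem $p(u^0)'+qu^0=f$, $u^0(0)=0$. Put $p_1=p(1)$. We assume that a layer is present, that is, $\mathfrak a:=|u^0(1)|_\mu>0$. The following expansion is classical (cf.~\cite{roos}); a proof is given in Appendix \ref{app1}.

\begin{lemma}\label{lem_exp}
The remainder $R=u-u^0+u^0(1)e^{-p_1(1-x)/\eps}$ satisfies $|R|+\eps|R'|\lesssim\eps\|f\|_{C^1}$ on $[0,1]$.
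\end{lemma}

Fix the tolerance $\delta_0=\mathfrak a\,p_1e^{-p_1}/4$. We say that $\theta$ \emph{resolves the layer} if one of the following holds, where $\rho_0>0$ is independent of $\eps$.
\begin{itemize}
\item[(a)] $\rho([1-\eps,1])\ge\rho_0$ and $\err_1(\theta)\le\delta_0$.
\item[(b)] $d\rho\ge\rho_0\eps^{-1}dx$ on $[1-\eps,1]$ and $\err_0(\theta)\le\delta_0$.
\item[(c)] $\Loss$ is the Shishkin loss for $N$ training functions, the trunk has one hidden ReLU layer, and $\err_0(\theta)\le\delta_0$.
\end{itemize}
Case (a) covers the Shishkin loss for every architecture, with $\rho_0\asymp1/\ln J$. Case (b) covers locations distributed with the Shishkin mesh density. Case (c) is the trunk architecture analysed in \cite{du}.

\begin{lemma}\label{lem_steep}
If $\eps$ is small and $\theta$ resolves the layer, then $S(\theta)\ge c/\eps$. In cases \textup{(a)} and \textup{(b)}, moreover, $\|\partial_x\Phi_\theta\|_\rho\ge\delta_0\sqrt{\rho_0}/\eps$. Neither $c$ nor the threshold for $\eps$ depends on $\Phi$.
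\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem_exp}, $\eps|u'(x)|_\mu\ge4\delta_0-C\eps$ on $[1-\eps,1]$. Hence $\eps|\partial_x\Phi_\theta|_\mu\ge\delta_0$ there, and we apply \eqref{translation}.

(b) Let $h(x)=\mathbb E[\Phi_\theta(f)(x)\,u^0(1)]/\mathfrak a$. By Lemma \ref{lem_exp} and the inequality $1-e^{-p_1}\ge p_1e^{-p_1}$,
\begin{equation}\label{jump}
\err_0(\theta)\le\delta_0\quad\Longrightarrow\quad
h(1-\eps)-h(1)\ge(1-e^{-p_1})\mathfrak a-2\delta_0-C\eps\ge\delta_0 .
\end{equation}
The Cauchy--Schwarz inequality now gives
\[
\delta_0^2\le\eps\int_{1-\eps}^1|\partial_x\Phi_\theta|_\mu^2\,dx\le\eps^2\rho_0^{-1}\|\partial_x\Phi_\theta\|_\rho^2 .
\]

(c) Write $\Phi_\theta(f)(x)=a_0(f)+\sum_ia_i(f)\,\mathrm{ReLU}(z_i(x))$, and let $\chi_i(x)$ be the indicator of $z_i(x)>0$. Since $e^{-p_1\sigma/\eps}\le1/4$, \eqref{jump} also holds with $1-\sigma$ in place of $1-\eps$. So some training function $f$ satisfies
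\[
\delta_0\le|\Phi_\theta(f)(1-\sigma)-\Phi_\theta(f)(1)|\le\sigma\sum_i|a_i(f)||w_i|\big(\chi_i(1-\sigma)+\chi_i(1)\big).
\]
Take $\xi_i=|w_i|\operatorname{sign}a_i(f)$. Then $\Jac(0,\xi,0)$ is at least $\delta_0/(2\sigma)$ at one of the two training points $(f,1-\sigma)$ and $(f,1)$. Hence $S(\theta)\ge\delta_0/(2\sigma\sqrt{N(J+1)})$.
\end{proof}

\section{Optimization Error}\label{sec_lower}

To first order, a gradient step of size $\eta$ multiplies the residual by $I-\eta\Jac\Jac^*$. It is therefore linearly stable only if $\eta\lambda\le2$; see \cite{wu}. We assume only that $\eta\lambda\le K$ for some constant $K$. In experiments, gradient descent rises to about the stability threshold and stays near it \cite{cohen1}, and full-batch Adam does the same for the preconditioned matrix \cite{cohen2}.

Recall that Adam \cite{kingma}, with parameters $0\le b_1^2<b_2<1$ and $\gamma>0$, takes the steps
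\[
\theta_{j+1}=\theta_j-\eta Q_j^{-1}\hat m_j,\qquad Q_j=\operatorname{diag}\big(\sqrt{\hat v_j}+\gamma\big).
\]
Here $\hat m_j$ is the weighted average of $g_i=\nabla\Loss(\theta_i)$, $0\le i\le j$, with weights proportional to $b_1^{j-i}$. Likewise $\hat v_j$ is the average of the entrywise squares $g_i^2$ with weights proportional to $b_2^{j-i}$. Put $C_1=((1-b_2)(1-b_1^2/b_2))^{-1/2}$.

\subsection{Main Results}

Let $\theta_0=(w_0,\beta_0,\theta_0')$ be the initial point, and let
\[
S_0=\sup\{S(\theta):\|\theta-\theta_0\|_\infty\le\|w_0\|\},
\]
where the supremum is over points at which $\Jac$ exists. For a fixed architecture and initial point, $S_0$ and $\Loss(\theta_0)$ are bounded independently of $\eps$ and $\rho$.

\begin{theorem}\label{thm_main}
For every network \eqref{net}, every target and every measure $\rho$, the following hold.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Gradient descent.)} Let $\theta_{j+1}=\theta_j-\eta_j\nabla\Loss(\theta_j)$. Suppose that, for some $\kappa>0$,
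\begin{equation}\label{armijo}
\Loss(\theta_{j+1})\le\Loss(\theta_j)-\kappa\eta_j\|\nabla\Loss(\theta_j)\|^2\qquad(j<k),
\end{equation}
and that $\eta_k\lambda(\theta_k)\le K$. Then, with $k_*=\sum_{j<k}\eta_j/\eta_k$,
\[
S(\theta_k)\le\max\Big\{S_0,\ 2\sqrt{K\Loss(\theta_0)k_*/\kappa}\Big\}.
\]
\item[\textup{(ii)}] \textup{(Bounded kinetic energy.)} Let $(\theta_j)$ be any sequence with $\|\theta_{j+1}-\theta_j\|^2\le\eta E$ for $j<k$, and suppose that $\eta\lambda(\theta_k)\le K$. Then
\[
S(\theta_k)\le\max\big\{S_0,\ 2k\sqrt{KE}\big\}.
\]
\item[\textup{(iii)}] \textup{(Adam.)} Suppose that $\eta\|\Jac(\theta_j)Q_j^{-1/2}\|^2\le K$ and $\Loss(\theta_j)\le\Loss_{\max}$ for $j\le k$. Then
\[
S(\theta_k)\le\max\Big\{S_0,\ 2C_1k\sqrt{8K^2\Loss_{\max}+3KM\eta\gamma}\Big\}.
\]
\end{enumerate}
\end{theorem}

Condition \eqref{armijo} is the usual sufficient decrease condition. We have $k_*=k$ for a constant step, and $k_*\le(k+1)/(1-a)$ for $\eta_j\propto(j+1)^{-a}$ with $0\le a<1$.

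Part (ii) applies to any momentum method for which $\Loss(\theta_j)+\|\theta_j-\theta_{j-1}\|^2/(2\eta)$ stays bounded. It also applies to gradient descent with an oscillating loss: if $\eta\lambda\le K$ and $\Loss\le\Loss_{\max}$ along the run, one can take $E=2K\Loss_{\max}$, because $\|\nabla\Loss\|^2\le2\lambda\Loss$.

Theorem \ref{thm_main} and Lemma \ref{lem_steep} give the following at once.

\begin{corollary}\label{cor}
Suppose that $S_0=o(1/\eps)$ and $\Loss(\theta_0)=O(1)$, as is the case for any fixed architecture and initial point. Let $K,\kappa,E,\Loss_{\max}$ be independent of $\eps$. If $\eps$ is small and $\theta_k$ resolves the layer, then
\[
k_*\ge c\,\eps^{-2}\quad\text{in case \textup{(i)}},\qquad k\ge c\,\eps^{-1}\quad\text{in cases \textup{(ii)} and \textup{(iii)}}.
\]
The step sizes may depend on $\eps$ in any way, subject to $M\eta\gamma=O(1)$ in case \textup{(iii)}.
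\end{corollary}

\begin{remark}
Theorem \ref{thm_main} does not use \eqref{equ}. It holds for $x\in\mathbb R^d$, with $w$ any column of the first weight matrix. It also gives a frequency law. Take $\Net^\flat=0$, $\rho=dx$ and the target $\cos n\pi x$. Integration by parts shows that $\Loss\le1/16$ forces $\|\partial_x\Phi_\theta\|_\rho\ge n$. Hence stable gradient descent with a constant step needs $\gtrsim n^2$ steps at any depth. This quadratic law was derived in \cite{basri} for two-layer networks in the kernel regime.
\end{remark}

\begin{remark}
The proof also applies to a least-squares loss with further terms, when $\Jac$ and $\lambda$ in the hypotheses refer to the whole loss. An example is a physics-informed loss with a boundary penalty of fixed weight. The penalty at $x=1$ then plays the role of $\rho$ in case (a), and Corollary \ref{cor} is unchanged.
\end{remark}

The quantity $S_0$ grows with the width, so one might hope to escape by letting the width grow with $1/\eps$. For $\tanh$ networks this gains at most a logarithm. Consider a trunk with $L$ hidden layers of width $M$,
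\begin{equation}\label{trunk}
z_1=w(x-x_*)+\beta,\qquad z_{l+1}=M^{-1/2}W_{l+1}\tanh z_l+\beta_{l+1}\quad(1\le l\le L),
\end{equation}
with all its parameters trained. Let $\tau=z_{L+1}\in\mathbb R^{P+1}$ and $\Phi_\theta=\bar B(f)\cdot\tau(x)$, where $\bar B=(1,B)$. A superscript $0$ on $W_l$ or $z_l$ refers to the initial point.

\begin{theorem}\label{thm_width}
Suppose that $\|w_0\|$ and the operator norms of the $W_l^0$ are at most $R_0\sqrt M$. Suppose also that $\|\partial_xz_l^0\|_\infty\le T$ on the support of $\rho$ for $l\le L+1$, where $T\ge1$. Let $B_0^2=\sup_{\|\theta-\theta_0\|\le1}\mathbb E\|\bar B(f)\|^2$. Under the hypotheses of Theorem \textup{\ref{thm_main}(i)},
\[
\|\partial_x\Phi_{\theta_k}\|_\rho\le CT\Big(B_0+\sqrt{K\Loss(\theta_0)k_*/\kappa}\Big),
\]
where $C$ depends only on $L$, $P$ and $R_0$.
\end{theorem}

For independent standard Gaussian weights, $R_0=O(1)$ with high probability. Given the earlier layers, each entry of $\partial_xz_{l+1}^0$ is Gaussian with variance at most $\|\partial_xz_l^0\|^2/M\le R_0^{2l}$. So $T^2\lesssim\ln(MJ)$ at the Shishkin nodes with high probability. When $B_0$ and $\Loss(\theta_0)$ are bounded, case (a) therefore requires $1+k_*\gtrsim\eps^{-2}/\ln(MJ)$ at every width.

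The next theorem drops the stability condition and uses only the maximum norm. It is stated in terms of the training time $t$, which is $\sum_{j<k}\eta_j$ for gradient descent.

For its second part, let $\eps\to0$ in the Shishkin loss. The nodes $y_j$ with $j\ge J/2$ all tend to $1$, while their labels tend to the limits given by Lemma \ref{lem_exp}. We call the limit $\Loss^0$ the \emph{collapsed loss}.

\begin{theorem}\label{thm_free}
Fix an initial point and a DeepONet whose trunk has $L$ hidden $\tanh$ layers and whose branch is a feed-forward network with Lipschitz activations. Let $\eps$ be small.
\begin{enumerate}
\item[\textup{(i)}] Train on any nonnegative loss whose initial value is $O(1)$, by gradient flow or by gradient descent with any steps satisfying \eqref{armijo}. If $\err_0\le\delta_0$ at time $t$, then $t\gtrsim(\eps\ln^2\eps)^{-2/L}$.
\item[\textup{(ii)}] Train by gradient flow on the Shishkin loss for $N$ training functions, and let the branch activation be analytic. Suppose that the gradient flow of $\Loss^0$ from the same initial point converges to a local minimizer. If $\err_0\le\delta_0$ at time $t$, then $t\gtrsim\eps^{-1}$, whatever the depth.
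\end{enumerate}
\end{theorem}

For $L=1$, part (i) gives the exponent $2$, up to logarithms, for every choice of locations and weights. Part (ii) describes a plateau caused by the gap between the two scales of the Shishkin mesh: a network with bounded parameters can hardly distinguish the fine nodes.

\subsection{Proof of Theorem \ref{thm_main}}

Put $D=\|\theta_k-\theta_0\|$. If $D\le\|w_0\|$, then $S(\theta_k)\le S_0$. Otherwise $\|w_k\|\le2D$, and \eqref{translation} gives
\begin{equation}\label{key}
S(\theta_k)\le2D\sqrt{\lambda(\theta_k)}.
\end{equation}

In case (i), the Cauchy--Schwarz inequality and \eqref{armijo} give
\begin{equation}\label{travel}
D^2\le\Big(\sum_{j<k}\eta_j\Big)\sum_{j<k}\eta_j\|\nabla\Loss(\theta_j)\|^2\le\frac{\Loss(\theta_0)}{\kappa}\sum_{j<k}\eta_j .
\end{equation}
Hence $D^2\lambda(\theta_k)\le K\Loss(\theta_0)k_*/\kappa$. In case (ii), $D\le k\sqrt{\eta E}$, so $D^2\lambda(\theta_k)\le k^2KE$. Both claims now follow from \eqref{key}.

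In case (iii) the preconditioner can restore stability by growing, so we must first bound it. The hypotheses give
\begin{equation}\label{adam1}
\|Q_j^{-1/2}g_j\|^2=\|Q_j^{-1/2}\Jac^*(\Net_{\theta_j}-\G)\|^2\le2K\Loss_{\max}/\eta .
\end{equation}
Let $s_j=\sqrt{\hat v_j+\gamma^2}$, with all operations taken entrywise. Then $s_j\le Q_j\le\sqrt2\,s_j$. There are numbers $\omega_j\in[0,1)$, with $\omega_0=0$, such that
\[
s_j^2=\omega_js_{j-1}^2+(1-\omega_j)(g_j^2+\gamma^2).
\]
Divide by $s_j$, and use $s_j\ge\sqrt{\omega_j}\,s_{j-1}$ and $s_j\ge\gamma$. This gives
\[
s_j\le\sqrt{\omega_j}\,s_{j-1}+(1-\omega_j)(g_j^2/s_j+\gamma).
\]
Let $V_j$ be the sum of the $M$ entries of $s_j$ that belong to $\beta$. By \eqref{adam1},
\[
V_j\le\sqrt{\omega_j}\,V_{j-1}+(1-\omega_j)X,\qquad X=2\sqrt2K\Loss_{\max}/\eta+M\gamma .
\]
Since $2\sqrt\omega+1-\omega\le2$, induction gives $V_j\le2X$. If $|\xi_i|\le|w_{k,i}|$ for all $i$, it follows that
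\[
\|\Jac(\theta_k)(0,\xi,0)\|_\rho^2\le\frac K\eta\|Q_k^{1/2}(0,\xi,0)\|^2\le\frac{\sqrt2K}{\eta}V_k\|w_k\|_\infty^2 .
\]
Therefore
\begin{equation}\label{adam2}
S(\theta_k)^2\le\big(8K^2\Loss_{\max}+3KM\eta\gamma\big)\|w_k\|_\infty^2/\eta^2 .
\end{equation}

It remains to bound $w_k$. Entrywise,
\[
|\hat m_j|\le\sum_{i\le j}b_1^{j-i}|g_i|\le(1-b_1^2/b_2)^{-1/2}\Big(\sum_{i\le j}b_2^{j-i}g_i^2\Big)^{1/2}\le C_1\sqrt{\hat v_j},
\]
so $\|\theta_k-\theta_0\|_\infty\le C_1\eta k$. If $C_1\eta k\le\|w_0\|$, then $S(\theta_k)\le S_0$. Otherwise $\|w_k\|_\infty\le2C_1\eta k$, and \eqref{adam2} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm_width}}

Let $D=\|\theta_k-\theta_0\|$. If $D\ge\sqrt M$, then $\|w_k\|\le(R_0+1)D$. The claim follows from \eqref{translation} and the bound on $D^2\lambda$ obtained from \eqref{travel}.

Suppose that $D<\sqrt M$. Then each matrix $M^{-1/2}W_l$ has norm at most $R_0+1$. Write $\Delta$ for the difference between a quantity at $\theta_k$ and at $\theta_0$. The function $\tanh$ and its first two derivatives are bounded by $1$. So \eqref{trunk} gives, on the support of $\rho$,
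\begin{align*}
\|\Delta z_{l+1}\|&\le(R_0+1)\|\Delta z_l\|+2D,\\
\|\Delta\partial_xz_{l+1}\|&\le(R_0+1)\big(\|\Delta\partial_xz_l\|+T\|\Delta z_l\|\big)+TD .
\end{align*}
Since $\|\Delta z_1\|\le2D$ and $\|\Delta\partial_xz_1\|\le D$, we obtain $\|\partial_x\tau\|\le CT(1+D)$. Consequently
\[
\|\partial_x\Phi_{\theta_k}\|_\rho\le CT(1+D)\big(\mathbb E\|\bar B(f)\|^2\big)^{1/2}.
\]
If $D\le1$, the last factor is at most $B_0$. If $D>1$, note that $\bar B$ is the gradient of $\Phi_\theta$ in $\beta_{L+1}$. Hence $\mathbb E\|\bar B\|^2\le(P+1)\lambda(\theta_k)$, and the bound on $D^2\lambda$ applies again. \qed

\subsection{Proof of Theorem \ref{thm_free}}

We use the following Markov inequality, proved in Appendix \ref{app2}.

\begin{lemma}\label{lem_markov}
Let $0<r\le1$ and $H\ge2$. Suppose that $h$ is holomorphic with $|h|\le H$ on the strip $|\operatorname{Im}x|<r$, and that $|h|\le1$ on $[0,1]$. Then $|h'|\le Cr^{-1}\ln^2H$ on $[0,1]$, with an absolute constant $C$.
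\end{lemma}

(i) Let $Y=2+\|\theta\|$ at time $t$. By \eqref{travel}, or its integral form for gradient flow, $Y\lesssim1+\sqrt t$. If $Y>1/\eps$ we are done, so assume that $Y\le1/\eps$.

For $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$, and hence $|\operatorname{Im}\tanh z|\le2|\operatorname{Im}z|$. Each layer thus multiplies imaginary parts by at most $CY$. If $|\operatorname{Im}x|<r=cY^{-L}$ with $c$ small, all hidden pre-activations stay in the strip $|\operatorname{Im}z|\le\pi/4$.

The function $h$ in \eqref{jump} is therefore holomorphic for $|\operatorname{Im}x|<r$, and bounded there by $CY^C\le C\eps^{-C}$. It is $O(1)$ on $[0,1]$, because $\err_0\le\delta_0$. Lemma \ref{lem_markov} and \eqref{jump} give $\delta_0/\eps\lesssim Y^L\ln^2\eps$, which proves (i).

(ii) The nodes and labels of $\Loss$ differ from those of $\Loss^0$ by $O(\eps)$. Hence $\|\nabla\Loss-\nabla\Loss^0\|\le C_2\eps$ on any fixed bounded set, where we take $C_2\ge1$.

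Let $\theta^*$ be the limit of the flow of $\Loss^0$, and put $U=\Loss^0-\Loss^0(\theta^*)$. This function is analytic, and nonnegative near $\theta^*$. The \L ojasiewicz gradient inequality (see \cite{absil}) gives a ball of some radius $r$ about $\theta^*$ on which $U\ge0$, and a function $\varphi(s)=Cs^{\vartheta}$ with $0<\vartheta<1$, such that $\varphi'(U)\|\nabla U\|\ge1$ at the points of the ball where $U>0$.

We adapt the usual length estimate by truncating $\varphi'$. Set $\varphi_\eps(s)=\int_0^s\min\{\varphi',1/\eps\}$, and let $G=\|\nabla U\|$. Along the flow of $\Loss$ inside the ball,
\[
\frac d{dt}\varphi_\eps(U)\le-\varphi_\eps'(U)\,G\,(G-C_2\eps).
\]
If $G\ge2C_2\eps$, then $\varphi_\eps'(U)G\ge1$, and the right side is at most $-G/2$. If $G<2C_2\eps$, it is at most $C_2^2\eps$. In both cases
\[
\|\dot\theta\|\le G+C_2\eps\le-2\frac d{dt}\varphi_\eps(U)+C\eps .
\]

Choose $t_0$ so that the flow of $\Loss^0$ satisfies $\|\theta(t_0)-\theta^*\|<r/4$ and $\varphi(U(\theta(t_0)))<r/8$. By continuous dependence, the flow of $\Loss$ does too when $\eps$ is small. Until it leaves the ball, its distance from $\theta^*$ is then at most $r/2+C\eps(t-t_0)$. It therefore stays in a fixed bounded set for $t\le c/\eps$. On that set $h(1-\eps)-h(1)=O(\eps)$, so \eqref{jump} forces $\err_0>\delta_0$. \qed

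\section{Sharpness and Uniform Training}\label{sec_upper}

\subsection{Main Result}

We start from a DeepONet for the reduced problem and add one trunk neuron for the layer. Let $\nu>0$ be small, and let $I$ be piecewise linear interpolation on a uniform grid. Put $\Net^\flat=I\G_0I$. This is a DeepONet with a linear branch and a shallow ReLU trunk. If the grid is fine enough, then
\[
\sup_x|\Net^\flat(\cdot)(x)-u^0(x)|_\mu\le\nu,\qquad|\partial_x\Net^\flat(f)|\lesssim\|f\|_{C^1}.
\]
With $A(f)=\Net^\flat(f)(1)$, define
\begin{equation}\label{example}
\Net_{w,\beta}(f)(x)=\Net^\flat(f)(x)-A(f)\,\psi\Big(w\,\frac{x-1}{\ell}+\beta\Big),\qquad\psi(z)=\frac{e^z}{1+\nu e^z}.
\end{equation}
The activation $\psi$ is a shifted and rescaled sigmoid, and $\theta=(w,\beta)$ is trained. The number $\ell$ is the unit of length of the trunk input. For $\ell=1$ the network has the form \eqref{net}.

We consider the iteration
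\begin{equation}\label{iter}
\hat\theta_j=\theta_j+m_j(\theta_j-\theta_{j-1}),\qquad\theta_{j+1}=\hat\theta_j-\eta\nabla\Loss(\hat\theta_j),\qquad\theta_{-1}=\theta_0 .
\end{equation}
It is gradient descent for $m_j=0$, and Nesterov's method \cite{nesterov} for $m_j=j/(j+3)$. We also consider the damped Gauss--Newton method $\theta_{j+1}=\theta_j-\eta(\Jac^*\Jac)^{-1}\nabla\Loss(\theta_j)$.

\begin{theorem}\label{thm_upper}
Let $\Loss$ be the Shishkin loss, and let $\delta>0$. There are $\nu,\eta,\zeta_0,\eps_0,C>0$ and $\beta_0\in\mathbb R$ with the following property. Let $\eps\le\eps_0$ and $\eps/\zeta_0\le\ell\le1$, and start \eqref{example} at $(\ell\ln^2\eps,\beta_0)$. Then $\err_1(\theta_k)\le\delta$ at some step
\[
k\le\begin{cases}
C(\ell/\eps)^2&\text{for gradient descent},\\
C\ell/\eps&\text{for Nesterov's method},\\
C&\text{for the Gauss--Newton method}.
\end{cases}
\]
For $\ell=1$, the first two runs satisfy the hypotheses of Theorem \textup{\ref{thm_main}(i)} and \textup{(ii)}, respectively, at all steps up to $k$. The constants in these hypotheses are independent of $\eps$, and $S_0=O(\ln^2\eps)$.
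\end{theorem}

For $\ell=1$ and $\delta\le\delta_0$, Corollary \ref{cor} shows that the first two step counts are $\Theta(\eps^{-2})$ and $\Theta(\eps^{-1})$. So neither exponent can be improved. The theorem also gives two ways to make this network's step count $\eps$-uniform. One is to stretch the input, by taking $\ell=\eps/\zeta_0$. The other is to use the Gauss--Newton method, which is consistent with its reported success for physics-informed networks \cite{muller}.

\subsection{Proof of Theorem \ref{thm_upper}}

\subsubsection{Reduction to a Problem Independent of $\eps$}

Put $\zeta=\eps/\ell$ and $v=\zeta w$. The initial value of $v$ is $v_0=\eps\ln^2\eps$. The argument of $\psi$ is $\beta-v(1-x)/\eps$. By Lemma \ref{lem_exp}, for $(v,\beta)$ near $(p_1,0)$,
\begin{equation}\label{target}
\err_1\lesssim|v-p_1|+|\beta|+\nu+\eps .
\end{equation}

Let $r_i=(1-y_i)/\eps$ and $t_i=e^{-p_1r_i}$. Completing the square in the expectation over $f$ gives
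\[
\Loss=\text{const}+aF,\qquad F(v,\beta)=\frac12\sum_{i=0}^J\big(\psi(\beta-vr_i)-\tilde t_i\big)^2,\qquad a=\frac{|A|_\mu^2}{J+1}\asymp1,
\]
where, by Lemma \ref{lem_exp},
\[
\tilde t_i=\mathbb E\big[A(f)\,(\Net^\flat-\G)(f)(y_i)\big]/|A|_\mu^2=t_i+O(\nu+\eps).
\]

For the fine nodes $i\ge J/2$, the numbers $r_i$ are distinct and independent of $\eps$. For the coarse nodes, $1/(J\eps)\le r_i\le1/\eps$. When $v\ge v_0$ and $\beta$ is bounded, the coarse values $\psi(\beta-vr_i)$ and their derivatives up to order two are $O(\eps^{-2}e^{-\ln^2\eps/J})=O(\eps)$. Hence, on bounded subsets of $\{v\ge v_0\}$, the function $F$ differs by a constant plus $O(\nu+\eps)$ in $C^2$ from
\[
F_0(v,\beta)=\frac12\sum_{i\ge J/2}(g_i-t_i)^2,\qquad g_i=e^{\beta-vr_i}.
\]
All sums below run over $i\ge J/2$.

For each $v$, the function $F_0(v,\cdot)$ has exactly one critical point $\beta^*(v)$, given by
\[
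e^{\beta^*(v)}=\sum t_ie^{-vr_i}\Big/\sum e^{-2vr_i}.
\]
At this point $\partial_\beta^2F_0=\sum g_i^2>0$. Also $\beta^*(p_1)=0$. We take $\beta_0=\beta^*(0)$.

For $v<p_1$, the quantity $1-t_i/g_i$ is strictly increasing in $r_i$. At $\beta=\beta^*(v)$ its mean with weights $g_i^2$ is zero. Its weighted covariance with $r_i$ is positive, so
\begin{equation}\label{force}
-\partial_vF_0(v,\beta^*(v))=\sum g_i^2\,(1-t_i/g_i)\,r_i>0\qquad(v<p_1).
\end{equation}

\subsubsection{Gradient Descent and Nesterov's Method}

Choose $v'<v''<p_1$ close to $p_1$, and then choose $d>0$ small. Define
\[
\mathcal T=\{(v,\beta):v_0\le v\le v'',\ |\beta-\beta^*(v)|\le d\}.
\]
By \eqref{target} and \eqref{force}, these choices can be made so that the following holds for all small $\nu$ and $\eps$. Every point of $\mathcal T$ with $v\ge v'$ has $\err_1\le\delta$, and
\begin{equation}\label{tube}
c_3\le-\partial_vF\le C_3,\qquad c_3\le\partial_\beta^2F\le C_3\qquad\text{on }\mathcal T,
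\end{equation}
with $c_3,C_3$ independent of $\nu$ and $\eps$. On each section of $\mathcal T$, the function $F(v,\cdot)$ then has a minimizer $\tilde\beta(v)=\beta^*(v)+O(\nu+\eps)$.

Fix $\eta$ so small that $\tilde\eta=a\eta\le1/(2C_3)$. In the variables $(v,\beta)$, the iteration \eqref{iter} reads
\[
v_{j+1}=\hat v_j-\tilde\eta\zeta^2\partial_vF(\hat v_j,\hat\beta_j),\qquad
\beta_{j+1}=\hat\beta_j-\tilde\eta\,\partial_\beta F(\hat v_j,\hat\beta_j).
\]
We stop at the first $k$ with $v_k\ge v'$.

As long as the extrapolated points lie in $\mathcal T$, \eqref{tube} gives $v_{j+1}-v_j\asymp\zeta^2x_j$, where $x_0=1$ and $x_j=m_jx_{j-1}+1$. Thus $x_j=1$ for gradient descent and $x_j=(j+4)/4$ for Nesterov's method. It follows that $v_j$ increases, and that $k\lesssim\zeta^{-2}$ or $k\lesssim\zeta^{-1}$, respectively. In both cases all increments of $v_j$ and $\hat v_j$ up to the stopping time are $O(\zeta)$. So $v_j$ and $\hat v_j$ stay in $[v_0,v'']$ if $\zeta_0$ is small.

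It remains to keep $\beta_j$ and $\hat\beta_j$ in the tube. Define
\[
\phi_j(\beta)=F(\hat v_j,\beta)-F(\hat v_j,\tilde\beta(\hat v_j)),\qquad
e_j=\phi_j(\beta_j)+\frac{(\beta_j-\beta_{j-1})^2}{2\tilde\eta}.
\]
We prove by induction that $(\hat v_j,\beta_j)\in\mathcal T$ and $e_j\le e_*$, where $e_*$ is a small constant. This holds for $j=0$ when $\nu$ and $\eps$ are small.

Assume it for $j$. By \eqref{tube}, both $\beta_j$ and $\hat\beta_j$ lie within $C\sqrt{e_*}$ of $\tilde\beta(\hat v_j)$. So does $\beta_{j+1}$, because the gradient step is a contraction towards $\tilde\beta(\hat v_j)$. If $e_*,\nu,\eps_0,\zeta_0$ are small, all three points lie within $d/2$ of $\beta^*(v)$ for every $v$ within $O(\zeta)$ of $\hat v_j$.

Write $s=\hat\beta_j-\beta_j$ and $G=\phi_j'(\hat\beta_j)$. Smoothness and strong convexity give
\[
\phi_j(\beta_{j+1})\le\phi_j(\hat\beta_j)-\tfrac34\tilde\eta G^2,\qquad
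\phi_j(\hat\beta_j)\le\phi_j(\beta_j)+Gs-\tfrac12c_3s^2 .
\]
Since $\beta_{j+1}-\beta_j=s-\tilde\eta G$, we obtain
\[
\phi_j(\beta_{j+1})+\frac{(\beta_{j+1}-\beta_j)^2}{2\tilde\eta}
\le\phi_j(\beta_j)+\frac{s^2}{2\tilde\eta}-\frac{c_3}2s^2-\frac{\tilde\eta}4G^2 .
\]
By \eqref{tube}, $\phi_j(\beta_j)\lesssim s^2+G^2$. Also $|s|\le|\beta_j-\beta_{j-1}|$. The right side is therefore at most $(1-c_4)e_j$, where $c_4\in(0,1)$ depends only on $c_3$, $C_3$ and $\eta$. Replacing $\phi_j$ by $\phi_{j+1}$ on the left costs $O(\zeta)$. Thus
\[
e_{j+1}\le(1-c_4)e_j+C\zeta\le e_*
\]
if $\zeta_0$ is small. This completes the induction and proves the first two bounds.

We now check the hypotheses of Theorem \ref{thm_main}. In the variables $(w,\beta)$, both $\lambda$ and the Hessian of $\Loss$ are bounded on $\mathcal T$. The segments between consecutive iterates lie in $\mathcal T$. If $\eta$ was fixed small enough, then $\eta\lambda\le1$, and gradient descent satisfies \eqref{armijo} with $\kappa=1/2$. For Nesterov's method, $|w_{j+1}-w_j|=|v_{j+1}-v_j|/\zeta\lesssim1$ and $|\beta_{j+1}-\beta_j|\lesssim1$, so $E=O(1)$. Finally, $\psi'\le1/(4\nu)$ gives $S(\theta)\lesssim|w|$ for $\ell=1$, and hence $S_0=O(\ln^2\eps)$.

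\subsubsection{The Gauss--Newton Method}

This method is invariant under invertible linear changes of parameters, so we may run it on $F$ in the variables $(v,\beta)$. Consider first the Gauss--Newton flow of $F_0$ from $(0,\beta_0)$. Its velocity $(\dot v,\dot\beta)$ minimizes
\[
\sum g_i^2\big(\dot\beta-\dot v\,r_i-(t_i/g_i-1)\big)^2 .
\]
This is a weighted linear regression on at least two distinct points $r_i$, so the velocity is a smooth function of $(v,\beta)$. For $v<p_1$ the data decrease strictly in $r_i$, so $\dot v>0$. For $v=p_1$ they are constant, so $\dot v=0$. Thus $v$ stays in $[0,p_1)$.

Along the flow, $F_0$ decreases from a value below $\frac12\sum t_i^2$, which keeps $\beta$ bounded. Every limit point is therefore a critical point of $F_0$. By \eqref{force}, the flow converges to $(p_1,0)$. At some finite time $T_*$ it is as close to this point as \eqref{target} requires, and $\dot v\ge c$ on $[0,T_*]$.

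On bounded subsets of $\{v\ge v_0\}$, the Gauss--Newton field of $F$ differs from that of $F_0$ by $O(\nu+\eps)$. By the discrete Gronwall inequality, the iterates stay within $O(\eta+\nu+v_0)$ of the flow for $\lceil T_*/\eta\rceil$ steps. During these steps $v_j$ increases, so they do remain in $\{v\ge v_0\}$. Taking $\eta$, then $\nu$ and $\eps_0$, small enough proves the third bound. \qed

\section{Conclusion and Future Directions}\label{sec_con}

The optimization error of a DeepONet is not $\eps$-uniform under stable first-order training. A trained first-layer bias can translate the layer, which makes the loss stiff, while the layer can form only if the parameters travel far. Together these force $\eps^{-2}$ steps of gradient descent, and $\eps^{-1}$ steps with momentum or Adam. Sampling the loss on a Shishkin mesh does not remove the obstruction. For the network \eqref{example}, stretching the input or using Gauss--Newton steps does.

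Several questions remain open. The depth-independent exponent $2$ is proved under descent and stability conditions, and it bounds $k_*$, which can be much larger than $k$ if the steps decay rapidly. Without stability we have only the bounds of Theorem \ref{thm_free}. The upper bounds concern one network with a pre-trained outer part, and we do not claim that randomly initialized networks attain them. Nor have we shown that the bound for Adam is attained. The most useful next step would be an $\eps$-uniform convergence theorem for a second-order method that trains all parameters of a deep network.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem_exp}}\label{app1}

Normalize $\|f\|_{C^1}=1$, so that $\|u^0\|_{C^2}\lesssim1$. Let $L_\eps$ be the differential operator in \eqref{equ}. Then
\[
L_\eps R=\eps(u^0)''+u^0(1)\Big(\frac{p_1(p(x)-p_1)}{\eps}+q\Big)e^{-p_1(1-x)/\eps}.
\]
With $Z=e^{-\alpha(1-x)/(2\eps)}$, this gives $|L_\eps R|\lesssim\eps+Z$. Moreover, $R(1)=0$ and $|R(0)|\lesssim\eps$. Since
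\[
L_\eps\big[\eps(1+x+Z)\big]\ge\alpha\eps+\alpha^2Z/4,
\]
the maximum principle gives $|R|\lesssim\eps$.

By the mean value theorem, $R'(x_0)=O(\eps)$ at some point $x_0$. Integrating the identity $\eps R''=(pR)'+(q-p')R-L_\eps R$ from $x_0$ to $x$ gives $\eps|R'(x)|\lesssim\eps$. \qed

\subsection{Proof of Lemma \ref{lem_markov}}\label{app2}

Take an interval of length $r$ in $[0,1]$ that contains the given point. Its Bernstein ellipse with parameter $2$ lies in the strip. The Chebyshev coefficients of $h$ on the interval therefore satisfy $|c_m|\le2H2^{-m}$ \cite[Theorem 8.1]{trefethen}.

Truncate the series at degree $n=\lceil2\log_2H\rceil$. The tail is $O(1)$, and its derivative is at most
\[
\frac2r\sum_{m>n}m^2|c_m|\lesssim\frac{n^2}{rH}\lesssim\frac1r .
\]
The truncated series is a polynomial of degree $n$ that is $O(1)$ on the interval. By Markov's inequality its derivative is $O(n^2/r)$. \qed

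\end{document}
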